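# Statistical and Computational Limits of Joint Independence Testing for Latent Position Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex network can be modelled by $M$ latent position random graphs on $n$ common nodes, and its layers are called independent when their latent positions are. We determine how much dependence, measured by the graph Hilbert-Schmidt independence criterion (GHSIC), is needed to reject this hypothesis. The kernels are unknown, and the $M$ edges joining a pair of nodes may be arbitrarily correlated. (i) We construct a cubic-time test that has no tuning parameter and keeps its level in finite samples. Without any spectral assumption, it detects a GHSIC of order $n^{-3/8}$ for $M=2$, $n^{-1/3}$ for $M=3$, and $n^{-5/16}$ for every $M\ge4$. (ii) Under the planted clique conjecture, no polynomial-time test improves any of these exponents. (iii) Without computational constraints, the threshold is $n^{-3/8}$ for every $M$, up to a factor $\sqrt{\log n}$. The problem thus has a statistical-computational gap exactly when $M\ge3$. We also find both thresholds for every polynomial decay of the kernel spectra.

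**Keywords:** Hilbert-Schmidt independence criterion, latent position random graph, minimax testing, Nyström approximation, planted clique

## 1 Introduction

The Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005) is the distance between the kernel embeddings of a joint distribution and of the product of its marginals. For universal kernels it characterizes the joint independence of $M\ge2$ variables (Szabó and Sriperumbudur, 2018). When the variables are observed, it yields efficient tests for any fixed $M$ (Pfister et al., 2018).

In a latent position random graph (LPRG; Tang, Sussman and Priebe, 2013), neither the variables nor the kernel are observed. One sees a single Bernoulli draw from each off-diagonal entry of the Gram matrix. Tests have been proposed for dependence between latent positions and node attributes (Fosdick and Hoff, 2015; Lee et al., 2019), and between the block labels of two networks (Gao et al., 2022).

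The closest work to ours is by Wen and Szabó (2026). They call $M$ LPRGs independent if their latent positions are, and define GHSIC as the HSIC of these positions under the kernels that generate the graphs. They give an error bound for a spectral estimator, whose rate approaches $\tilde O(n^{-1/3})$ for rapidly decaying spectra, and they study a permutation test numerically. They ask whether the slow rate is intrinsic, whether better procedures exist, and whether lower bounds can be proved. We answer these questions for the testing problem.

The main obstacle is that the model prescribes each layer but not how the layers are coupled. Two people who exchange e-mails may also phone each other for reasons specific to that pair. Such edge correlation is a basic feature of multiplex models (Chandna et al., 2022). Song et al. (2023) test for it, and show that detecting it can be as hard as detecting a planted clique. For us it is a nuisance: it can be present when the latent positions are independent, and then it invalidates the usual permutation test.

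Our **contributions** are as follows.

1. We propose a test whose level is guaranteed for all kernels and all edge correlations (Lemma 1), and we bound its detection threshold (Theorem 2).
2. For $M\ge3$, we prove that its exponent is the best possible in polynomial time, assuming only the planted clique conjecture (Theorem 3). The exponent worsens from two layers to three and from three to four, and then stays constant.
3. We determine the minimax threshold, whose exponent does not depend on $M$ (Theorem 4).

Several tools come from earlier work. The test combines Nyström-type out-of-sample extension (Williams and Seeger, 2001; Tang, Park and Priebe, 2013) with the sign symmetry behind the wild bootstrap for kernel two-sample tests (see Schrab et al., 2023). For $M=2$ it plays the role of the signed triangle count of Bubeck et al. (2016). The exponent $3/8$ corresponds to the critical dimension $n^{3/4}$ that Mao et al. (2026) found for detecting geometry in a single graph.

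Our reduction uses hardness amplification by vertex resampling, due to Hirahara and Shimizu (2023, 2024). It also uses the idea of Nagda and Raghavendra (2025) to exploit the damping of large subgraph patterns under resampling. Their results compare a planted graph with an Erdős-Rényi graph. Here both hypotheses contain polynomially many planted structures. Such planted-versus-planted problems have mainly been studied for low-degree polynomial tests (Rush et al., 2022).

Section 2 formulates the problem, Section 3 presents the test and the main results, and Section 4 concludes. All proofs are in the supplement.

## 2 Problem Formulation

We begin with **notations**. Let $[M]=\{1,\dots,M\}$. We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius or Hilbert-Schmidt norm, and $\odot$ for the entrywise product. The submatrix of $A$ with rows $V$ and columns $W$ is $A_{VW}$. Kernels are positive semi-definite and measurable, with separable reproducing kernel Hilbert spaces. We write $\kappa\preceq\kappa'$ if $\kappa'-\kappa$ is positive semi-definite. This order is preserved under pointwise multiplication by a kernel.

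An **instance** consists of a distribution $\mathbb P$ on a product $\times_{m=1}^M\mathcal X^m$ of standard Borel spaces, kernels $k^m:\mathcal X^m\times\mathcal X^m\to[0,1]$, and a joint law of latent positions and graphs, such that:

- the latent positions $X_i=(X_i^m)_{m=1}^M$, $i\in[n]$, are i.i.d. from $\mathbb P$;
- given all latent positions, the vectors $(A^1_{ij},\dots,A^M_{ij})$, $i<j$, are independent, and $A^m_{ij}\sim\mathrm{Bernoulli}(k^m(X_i^m,X_j^m))$.

The dependence within each vector is arbitrary. Only the symmetric, zero-diagonal adjacency matrices $A^1,\dots,A^M$ are observed.

Let $\mathbb P^\circ=\otimes_m\mathbb P^m$ be the product of the marginals. For a function $\kappa$ of two points, put $\mathbb P[\kappa]=\iint\kappa\,d\mathbb P\,d\mathbb P$, and similarly for $\mathbb P^\circ$. For a bounded kernel $\kappa$, define
$$\mathcal D(\kappa)=\iint\kappa\;d(\mathbb P-\mathbb P^\circ)\,d(\mathbb P-\mathbb P^\circ),\qquad \mathrm{GHSIC}^2=\mathcal D\Big(\prod_{m=1}^Mk^m\Big).$$
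The functional $\mathcal D$ is linear, and it is monotone for $\preceq$. It is the squared distance between two mean embeddings with squared norms $\mathbb P[\kappa]$ and $\mathbb P^\circ[\kappa]$, so
$$\mathcal D(\kappa)\le2\mathbb P[\kappa]+2\mathbb P^\circ[\kappa],\qquad \mathbb P[\kappa]\le2\mathcal D(\kappa)+2\mathbb P^\circ[\kappa].\tag{1}$$

Let $\lambda^m_1\ge\lambda^m_2\ge\cdots$ be the eigenvalues of the integral operator of $k^m$ on $L_2(\mathbb P^m)$. Fix $\alpha\ge1$ and $\Lambda\ge1$, and let $\mathcal P_\alpha$ be the class of instances with
$$\lambda_j^m\le\Lambda j^{-\alpha}\quad\text{for all }j\text{ and }m.$$
Since $\sum_j\lambda_j^m\le1$, **every instance belongs to $\mathcal P_1$**.

Our **task** is to test $H_0:\mathbb P=\mathbb P^\circ$. The risk of a possibly randomized test $\psi\in\{0,1\}$ at separation $\varepsilon$ is
$$\mathcal R_n(\psi,\varepsilon)=\sup_{\mathcal P_\alpha:\ \mathbb P=\mathbb P^\circ}\mathbb E\psi\ +\sup_{\mathcal P_\alpha:\ \mathrm{GHSIC}\ge\varepsilon}\mathbb E(1-\psi).$$

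**Remarks:**

- The Aldous-Hoover representation of an exchangeable multiplex network attaches one random variable to each node and one to each pair (Kallenberg, 2005). Nothing in it makes the layers conditionally independent.
- Permuting the nodes of a layer does not calibrate a test of $H_0$. Take $M=2$, one-point latent spaces, $k^1=k^2=1/2$ and $A^1=A^2$. Then $H_0$ holds, and the two estimated Gram matrices coincide. By the Cauchy-Schwarz inequality, no permutation increases their empirical HSIC. A test that rejects when the statistic reaches a permutation quantile therefore always rejects.

## 3 Proposed Test

Fix a level $\eta\in(0,1)$ and let $N=\lfloor n/(4M+2)\rfloor$. The test uses $M$ statistics, each of which reads any pair of nodes in at most one layer.

1. **Splitting.** A *slot* is a pair $s\in[M]\times\{1,2\}$, whose first coordinate $m(s)$ is its layer. Reserve disjoint sets $W_s$ of $N$ *anchor* nodes, one for each slot. From the other nodes form $2N$ disjoint *units*, indexed by $I\cup J$ with $|I|=|J|=N$. Unit $i$ consists of $M+1$ nodes, labelled $(i,0),\dots,(i,M)$.

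2. **Kernel proxies.** For a slot $s$ of layer $m$, let $Q_s=(A^m_{W_sW_s}+5\sqrt N\,\mathrm{Id})^{-1}$ if $A^m_{W_sW_s}\succeq-4\sqrt N\,\mathrm{Id}$, and $Q_s=0$ otherwise. For non-anchor nodes $v,w$, put
$$h_s(v,w)=A^m_{vW_s}\,Q_s\,A^m_{W_sw}.$$

3. **Contrasts.** For $m\in[M]$, $i\in I$, $j\in J$ and $b,c\in\{0,1\}$, let
$$\Gamma^m_{ij}(b,c)=\big(1+A^m_{(i,bm),(j,cm)}\big)\prod_s\Big(1+h_s\big((i,b\,m(s)),(j,c\,m(s))\big)\Big),$$
and let $H^m_{ij}=\sum_{b,c}(-1)^{b+c}\,\Gamma^m_{ij}(b,c)$. For $b=0$ all layers use the same node of unit $i$. For $b=1$ each layer uses a different node.

4. **Decision.** The *anchored test* rejects if, for some $m\in[M]$,
$$\sum_{i\in I,j\in J}H^m_{ij}>\Big(\frac M\eta\sum_{i\in I,j\in J}(H^m_{ij})^2\Big)^{1/2}.\tag{2}$$

It takes $O(n^3)$ arithmetic operations and uses no kernel, embedding dimension or decay rate.

**Lemma 1 (Finite-sample level).** *For every $n\ge4M+2$ and every instance satisfying $H_0$, the anchored test rejects with probability at most $\eta$.*

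### 3.1 Main Results

For $L\in\{2,3,4\}$, define
$$\beta_L=\frac{(L+1)(2\alpha-1)}{4\big((L+1)\alpha-1\big)},\qquad\text{so that}\quad\tfrac12>\beta_2>\beta_3>\beta_4.$$
In the theorems, the positive constants $c,C,n_0$ depend only on $M,\alpha,\Lambda,\eta$.

**Theorem 2 (Power of the anchored test).** *Let $L=\min(M,4)$ and $n\ge n_0$. For every instance in $\mathcal P_\alpha$ with $\mathrm{GHSIC}\ge Cn^{-\beta_L}$, the anchored test rejects with probability at least $1-\eta$.*

Let $\mathrm{PC}(n,j)$ be the Erdős-Rényi graph $G(n,1/2)$ with a clique planted on a uniformly random set of $j$ nodes. We need only the following weak form of the standard hardness assumption (see Berthet and Rigollet, 2013; Hirahara and Shimizu, 2024).

**Assumption 1 (Planted clique conjecture).** For every $\delta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes $\mathrm{PC}(n,\lceil n^{1/2-\delta}\rceil)$ from $G(n,1/2)$ with both error probabilities tending to zero along a subsequence of $n$.

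**Theorem 3 (Optimality in polynomial time).** *Let $M\ge3$, $L=\min(M,4)$ and $\beta>\beta_L$. Under Assumption 1, every randomized polynomial-time test $(\psi_n)$ satisfies*
$$\liminf_{n\to\infty}\mathcal R_n(\psi_n,n^{-\beta})\ge1.$$

**Theorem 4 (Minimax separation).** *Let $M\ge2$ and $n\ge n_0$.*

*(i) Every test satisfies $\mathcal R_n(\psi,cn^{-\beta_2})\ge1-\eta$.*

*(ii) Some test satisfies $\mathcal R_n(\psi,C\,l_n\,n^{-\beta_2})\le\eta$, where $l_n=\sqrt{\log n}$ if $\alpha=1$ and $M\ge3$, and $l_n=1$ otherwise.*

Only Theorem 3 uses Assumption 1. Table 1 summarizes the exponents.

| | General $\alpha$ | $\alpha=1$ (all kernels) | $\alpha=2$ |
|---|---|---|---|
| Any test, any $M$ | $\frac{3(2\alpha-1)}{4(3\alpha-1)}$ | $3/8$ | $9/20$ |
| Polynomial time, $M=2$ | $\frac{3(2\alpha-1)}{4(3\alpha-1)}$ | $3/8$ | $9/20$ |
| Polynomial time, $M=3$ | $\frac{2\alpha-1}{4\alpha-1}$ | $1/3$ | $3/7$ |
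| Polynomial time, $M\ge4$ | $\frac{5(2\alpha-1)}{4(5\alpha-1)}$ | $5/16$ | $5/12$ |

*Table 1: The exponent $\beta$ of the detection threshold $n^{-\beta}$.*

**Remarks (assumptions):**

- No eigengap, compactness or minimum degree is required.
- In both lower bounds, the two hypotheses have the same kernels, latent marginals and rule for coupling the edges. Knowing these does not help. As usual in minimax theory, the hard instances depend on $n$.
- Edge coupling is essential to the lower bounds. If the layers are known to be conditionally independent, one may replace $\Gamma^m_{ij}(b,c)$ by $\prod_lA^l_{(i,bl),(j,cl)}$. The computation of Lemma 9 then gives power at separation $Cn^{-1/2}$.

**Remarks (rates):**

- **Adaptivity.** The same test attains $\beta_L$ for all $\alpha$. Exponentially decaying spectra lie in every $\mathcal P_\alpha$ for a suitable $\Lambda$, so the test detects separation $n^{-1/2+o(1)}$ for them.
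- **Comparison with estimation.** The estimation bound of Wen and Szabó (2026) requires $\alpha>(1+\sqrt6)/2$ and has exponent below $1/3$. In that range all our testing exponents exceed $2/5$. The value $1/3$ in Table 1 has an unrelated origin.
- **Why the exponent stops at four layers.** Heuristically, $q$ latent directions with eigenvalue $t\ll n^{-1/2}$ give a subgraph count on $v$ nodes a signal-to-noise ratio $q(t\sqrt n)^v$. Coupling can erase the signal in patterns that use one pair in two layers. A parity relation among $M$ layers then first appears on $M+1$ nodes. However, a large interaction of high order forces the weak parts of two kernels to be large on the same pairs, and this is visible on five nodes.

## 4 Conclusions

We determined the statistical and computational thresholds for testing the joint independence of LPRGs whose edges may be correlated across layers. For two layers, a simple test with guaranteed level is minimax optimal. For three or more, the same test has the best exponent attainable in polynomial time under the planted clique conjecture, while exhaustive search detects polynomially weaker dependence.

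The constants in our node splitting are not optimized, and we have not studied the test numerically. It remains open (i) whether the factor $\sqrt{\log n}$ in Theorem 4 can be removed, and (ii) what the thresholds are for sparse graphs with a suitably normalized GHSIC.

---

# Supplement

Section A lists external results. Section B contains our lemmas and the proofs. Throughout, $p=1/\alpha$ and $\tau=N^{-1/2}$, and $C$ denotes a constant depending only on $M,\alpha,\Lambda,\eta$, which may change from line to line. A scalar added to an operator means that multiple of the identity.

## A External Results

**Lemma 5 (Norm of Bernoulli noise).** *Let $E$ be a symmetric $N\times N$ matrix with zero diagonal and independent centered Bernoulli entries above it. Then $\|E\|\le3\sqrt N$ with probability at least $1-2e^{-N/20}$.*

This is the standard net bound. Hoeffding's inequality gives $\Pr(|x^\top Ex|>t)\le2e^{-t^2}$ for a unit vector $x$, and $\|E\|$ is at most twice the maximum of $|x^\top Ex|$ over a $1/4$-net of size $9^N$.

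**Lemma 6 (Empirical covariance; Rudi et al., 2013; Sterge et al., 2020, Lemma A.1).** *Let $u_1,\dots,u_N$ be i.i.d. in the unit ball of a separable Hilbert space. Put $\Sigma=\mathbb E\,u_1\otimes u_1$ and $\hat\Sigma=N^{-1}\sum_iu_i\otimes u_i$. If $\delta\in(0,1)$ and $t\ge\frac9N\log\frac N\delta$, then $\Sigma+t\preceq2(\hat\Sigma+t)$ with probability at least $1-\delta$.*

The cited statement assumes $t\le\|\Sigma\|$. The other case is trivial.

**Lemma 7 (Grothendieck's inequality; see Srebro and Shraibman, 2005).** *If $u_i,v_j$ lie in the unit ball of a real Hilbert space, then the matrix $(\langle u_i,v_j\rangle/2)_{i,j}$ is a convex combination of matrices $xy^\top$, where $x$ and $y$ have entries $\pm1$.*

## B Own Results

### B.1 Lemmas for the Upper Bounds

Consider a slot $s$ of layer $m$, and omit indices where possible. Let $\phi$ be the canonical feature map of $k=k^m$, and let $\Sigma=\mathbb E\,\phi(X^m)\otimes\phi(X^m)$. The nonzero eigenvalues of $\Sigma$ are the nonzero $\lambda_j^m$. Define
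$$Uf=\big(\langle\phi(X_w^m),f\rangle\big)_{w\in W},\qquad K=UU^*,\qquad\hat\Sigma=U^*U/N,\qquad B=U^*QU,$$
$$\tilde k_s(x,x')=\langle\phi(x),B\phi(x')\rangle,\qquad r_s=k^m-\tilde k_s.$$

Let $\mathcal W$ collect the latent positions of all anchors and the matrices $A^{m(s)}_{W_sW_s}$. It is independent of the other latent positions. Let $\mathcal E$ be the $\mathcal W$-measurable event that, in every slot,
$$\|A_{WW}-K\|\le4\sqrt N\qquad\text{and}\qquad\Sigma\preceq2\hat\Sigma+N^{-3/4}.$$
The diagonal of $K$ is at most one. Hence Lemmas 5 and 6 give $\Pr(\mathcal E)\to1$, uniformly over instances.

The first lemma describes what the anchors capture and what they miss.

**Lemma 8 (Anchor approximation).** *On $\mathcal E$, the following hold in every slot.*

*(i) Both $\tilde k_s$ and $r_s$ are kernels.*

*(ii) $\mathbb E\,r_s(X,X)\le C\tau^{1-p}$, $\ \sup_x\mathbb E\,r_s(x,X)^2\le18\tau$, and $\mathbb P[r_s^2]\le C\tau^{2-p}$.*

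*(iii) For each $t\in[N^{-3/4},\tau]$ there is a kernel $e_s$ on $\mathcal X^m$ with*
$$0\preceq k^m-e_s\preceq10(\tau/t)\,\tilde k_s,\qquad \mathbb P[e_s^2]\le Ct^{2-p}.$$

*All these kernels are $\preceq k^m$, and so are bounded by one in absolute value.*

**Proof.** On $\mathcal E$ we have $K+\sqrt N\preceq Q^{-1}\preceq K+9\sqrt N$. Therefore
$$\hat\Sigma(\hat\Sigma+9\tau)^{-1}\preceq B\preceq\mathrm{Id},\tag{3}$$
which proves (i).

Put $B'=\mathrm{Id}-B$. Since $\hat\Sigma+9\tau\succeq(\Sigma+\tau)/2$, inequality (3) gives $B'\preceq18\tau(\Sigma+\tau)^{-1}$. Thus
$$\mathbb E\,r_s(X,X)=\operatorname{tr}(B'\Sigma)\le\min\Big\{1,\ 18\sum_j\min(\tau,\Lambda j^{-\alpha})\Big\}\le C\tau^{1-p}.$$
Also $\|B'^{1/2}\Sigma B'^{1/2}\|=\|\Sigma^{1/2}B'\Sigma^{1/2}\|\le18\tau$. This gives $\mathbb E\,r_s(x,X)^2\le18\tau\,r_s(x,x)$, and (ii) follows.

For (iii), let $\Pi$ be the spectral projection of $\hat\Sigma$ onto $[0,t]$, and set $e_s(x,x')=\langle\phi(x),\Pi\phi(x')\rangle$. By (3), $\mathrm{Id}-\Pi\preceq(1+9\tau/t)B\preceq10(\tau/t)B$. On $\mathcal E$ we have $\Pi\Sigma\Pi\preceq3t$, and the $j$-th eigenvalue of $\Pi\Sigma\Pi$ is at most $\lambda_j^m$. Hence
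$$\mathbb P[e_s^2]=\|\Pi\Sigma\Pi\|_F^2\le\sum_j\min(3t,\Lambda j^{-\alpha})^2\le Ct^{2-p}.\qquad\blacksquare$$

On $\mathcal E$, define
$$\mu_m=\mathcal D\Big((1+k^m)\prod_s(1+\tilde k_s)\Big),\qquad\mu=\max_m\mu_m.$$
For a unit $i$, let $Z_{i,b}=(X^m_{(i,bm)})_{m=1}^M$. These $4N$ vectors are independent, with $Z_{i,0}\sim\mathbb P$ and $Z_{i,1}\sim\mathbb P^\circ$. The adjacency entries used by $H^m$ belong to distinct node pairs. They are therefore independent given the latent positions, whatever the coupling.

**Lemma 9 (Conditional power).** *There is a constant $C_1$ such that, on $\mathcal E\cap\{N\mu\ge C_1\}$, the anchored test rejects with probability at least $1-\eta/2$ given $\mathcal W$.*

**Proof.** Condition on $\mathcal W$ and choose $m$ with $\mu_m=\mu$. Put
$$z_{i,b,s}=\Big(1,\ Q_s^{1/2}A^{m(s)}_{W_s,(i,b\,m(s))}\Big)\in\mathbb R^{N+1}.$$
The factor of slot $s$ in $\Gamma^m_{ij}(b,c)$ is $\langle z_{i,b,s},z_{j,c,s}\rangle$.

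Given the $Z$'s, the vectors $z_{i,b,s}$ are independent. The conditional mean of $z_{i,b,s}$, as a function of $Z_{i,b}$, is a feature map of $1+\tilde k_s$. Its conditional covariance is at most $0\oplus Q_s/4$. Since $\|Q_s\|\le N^{-1/2}$, its conditional second-moment matrix has Frobenius norm at most $2+1/4\le3$. Each slot factor thus has conditional second moment at most $9$, and $\mathbb E(H^m_{ij})^2\le C$.

Let $\phi^m$ be the feature map of $k^m$, and define
$$\Phi_{i,b}=\big(1,\phi^m(Z^m_{i,b})\big)\otimes\bigotimes_sz_{i,b,s},\qquad g=\mathbb E(\Phi_{i,0}-\Phi_{i,1}).$$
The conditional mean of $\Phi_{i,b}$ is a feature map of the kernel defining $\mu_m$, so $\|g\|^2=\mu$. Its conditional second-moment operator has norm at most $2\cdot3^{2M}$.

Let $D_i$ collect $Z_{i,0}$, $Z_{i,1}$ and the vectors $z_{i,b,s}$. Then $\mathbb E[H^m_{ij}\mid D_i]=\langle\Phi_{i,0}-\Phi_{i,1},g\rangle$. This variable has mean $\mu$ and second moment at most $C\mu$. The same holds given $D_j$.

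Contrasts with no common unit are independent. Contrasts with exactly one common unit are independent given its data. Consequently,
$$\mathbb E\sum_{i,j}H^m_{ij}=N^2\mu,\qquad\operatorname{Var}\sum_{i,j}H^m_{ij}\le C(N^3\mu+N^2).$$
For large $C_1$, Chebyshev's inequality shows that the left side of (2) is at least $C_1N/2$ with probability at least $1-\eta/4$. By Markov's inequality, the right side is at most $CN$ with probability at least $1-\eta/4$. It remains to take $C_1>2C$. $\blacksquare$

The next lemma bounds the cost of replacing true kernels by their proxies.

**Lemma 10 (Replacing up to $L$ kernels).** *Let $L\in\{2,3,4\}$, and let $T,T'$ be disjoint sets of slots with $|T|\le L$. On $\mathcal E$,*
$$\mathcal D\Big(\prod_{s\in T}k^{m(s)}\prod_{s\in T'}\tilde k_s\Big)\le CN^{-2\beta_L}(1+N\mu).$$

**Proof.** If $T$ is empty, the left side is at most $\mu$, which suffices. Otherwise take $t=\tau^{(L+1)/(L+1-p)}$. Then
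$$t\in[N^{-3/4},\tau],\qquad t^{2-p}=N^{-2\beta_L},\qquad(\tau/t)^{L-1}=N^{1-2\beta_L}.$$
For $s\in T$, write $k^{m(s)}=e_s+(k^{m(s)}-e_s)$ as in Lemma 8(iii), and expand the product.

- A term containing two factors $e_s,e_{s'}$ is at most $(e_s^2+e_{s'}^2)/2$ in absolute value. Since $\mathbb P$ and $\mathbb P^\circ$ have the same marginals, (1) bounds its contribution by $Ct^{2-p}$.
- In any other term, select one slot $s_0\in T$, taking the slot of the $e$-factor if there is one. In the order $\preceq$, bound that factor by $k^{m(s_0)}$ and each other factor from $T$ by $10(\tau/t)\tilde k_s$. The result is at most $C(\tau/t)^{L-1}$ times one term of the kernel defining $\mu_{m(s_0)}$. Its contribution is at most $C(\tau/t)^{L-1}\mu$. $\blacksquare$

The remaining lemma of this section is used only for Theorem 4(ii), and its estimator need not be efficient. Identify each unit $i$ with its node $(i,0)$. Write $r_m=r_{(m,1)}$, $\tilde k_m=\tilde k_{(m,1)}$, and
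$$R^m=\big(r_m(X_i^m,X_j^m)\big)_{i\in I,j\in J}.$$

**Lemma 11 (Fourth-power recovery of the residual).** *There are estimators $\hat R^m$ such that, for large $n$ and with probability at least $1-\eta/8$,*
$$\max_m\frac1{N^2}\sum_{i,j}(\hat R^m_{ij}-R^m_{ij})^4\le v:=C\tau^{3-p}\log^2N.$$

**Proof.** Fix $m$, use slot $(m,1)$, and omit indices. It suffices to make the failure probability an arbitrarily small constant. Write $K_{VV'}$ for blocks of the Gram matrix, and $E=A-K$ for the noise. The observable matrix $Y=A_{IJ}-A_{IW}QA_{WJ}$ satisfies
$$Y-R=E_{IJ}-E_{IW}QA_{WJ}-K_{IW}QE_{WJ}.\tag{4}$$

*Step 1: the noise is sub-Gaussian.* Let $\hat\Sigma_I$ be the empirical covariance of the features in $I$. Since $\mathbb E\|\hat\Sigma_I-\hat\Sigma\|_F^2\le2/N$, we have $\hat\Sigma_I\preceq\hat\Sigma+c_0\tau$ with probability at least $1-2/c_0^2$. On $\mathcal E$, $\|QK\|\le10$ and $\|Q\|\le\tau$. Hence
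$$\|K_{IW}Q\|^2=N\|QU\hat\Sigma_IU^*Q\|\le\|Q(K^2+c_0\sqrt NK)Q\|\le100+10c_0.$$
The same holds for $J$. Lemma 5, applied on $W\cup J$, gives $\|QE_{WJ}\|\le3\sqrt2$ with probability tending to one. So, for a large constant $c_1$, the event
$$\mathcal E'=\{\|K_{IW}Q\|\le c_1,\ \|QA_{WJ}\|\le c_1\}$$
has probability as close to one as we wish.

Apply Hoeffding's inequality to each term of (4), conditioning on the latent positions and on the other adjacency blocks of this layer. For every fixed matrix $F$ and $u>0$,
$$\Pr\big(\mathcal E'\cap\{|\langle Y-R,F\rangle|>(1+2c_1)\sqrt u\,\|F\|_F\}\big)\le6e^{-2u}.\tag{5}$$

*Step 2: the estimator.* Choose nonempty sets $I'\subseteq I$ and $J'\subseteq J$, an integer $d\ge\log_2(2N)$, a threshold $\theta\in[d]$, and a sum $S$ of $d$ rank-one sign matrices on $I'\times J'$. The associated *pattern* is
$$F_{ij}=\operatorname{sign}(S_{ij})\,\mathbf 1\{|S_{ij}|\ge\theta\}\quad\text{on }I'\times J',$$
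extended by zero. Its *weight* is $w=(|I'|+|J'|)d$.

There are at most $w^24^w\le e^{3w}$ patterns of weight $w$. Indeed, there are at most $w^2$ choices of $(d,\theta)$, at most $(2N)^{w/d}\le2^w$ choices of the sets, and $2^w$ choices of signs. Take $u=2w$ in (5) and sum over $w\ge\log_2(2N)$. On $\mathcal E'$, outside an event of probability $o(1)$, we get
$$|\langle Y-R,F\rangle|\le c_2\sqrt w\,\|F\|_F\quad\text{for all patterns},\tag{6}$$
where $c_2=\sqrt2(1+2c_1)$.

Let $\zeta=c_3\tau^{1-p}$. Let $\mathcal C$ be the set of matrices $(\langle u_i,u'_j\rangle)_{i,j}$ whose vectors lie in the unit ball of a Hilbert space and satisfy $\sum_i\|u_i\|^2+\sum_j\|u'_j\|^2\le\zeta N$. By Lemma 8(i)–(ii) and Markov's inequality, $R\in\mathcal C$ with probability close to one when $c_3$ is large.

Define $\hat R$ as any matrix in $\mathcal C$ that satisfies (6) in place of $R$, and as zero if there is none. On the events above, $\Delta=(\hat R-R)/2$ belongs to $\mathcal C$, by concatenating and rescaling the vectors. It also satisfies
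$$|\langle\Delta,F\rangle|\le c_2\sqrt w\,\|F\|_F\quad\text{for all patterns}.\tag{7}$$

*Step 3: $\Delta$ has few large entries.* Write $\Delta_{ij}=\langle u_i,u_j'\rangle$ as in the definition of $\mathcal C$. For integers $a,b\ge0$, let $I_a=\{i:2^{-a-1}<\|u_i\|\le2^{-a}\}$, and define $J_b$ similarly. On a nonempty block $I_a\times J_b$, the entries of $\Delta$ are at most $z=2^{-a-b}$ in absolute value.

Fix $\delta\in(0,z]$ and let $d=\lceil256(z/\delta)^2\log(2N)\rceil$. By Lemma 7, the block is $2z$ times the mean of a random rank-one sign matrix. We use Maurey's sampling argument: let $S$ be the sum of $d$ independent copies. By Hoeffding's inequality and a union bound, with probability at least $1/2$,
$$|2zS_{ij}/d-\Delta_{ij}|\le\delta/4\quad\text{throughout the block}.$$
Fix such an $S$, and let $F$ be its pattern with threshold $\lceil d\delta/(4z)\rceil$. The support of $F$ contains every entry of the block with $|\Delta_{ij}|\ge\delta$, and $F_{ij}\Delta_{ij}\ge\delta/4$ on this support. By (7),
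$$\|F\|_F^2\le\frac{16c_2^2w}{\delta^2}\le\frac{C(|I_a|+|J_b|)\,4^{-a-b}\log N}{\delta^4}.$$
We have $\sum_a4^{-a}|I_a|+\sum_b4^{-b}|J_b|\le4\zeta N$. Summing over the blocks gives
$$\#\{(i,j):|\Delta_{ij}|\ge\delta\}\le C\zeta N\,\delta^{-4}\log N.$$
Multiply by $4\delta^3$ and integrate over $\delta\in(0,1]$, using the trivial bound $N^2$ for $\delta<1/N$. This yields $\sum_{i,j}\Delta_{ij}^4\le C\zeta N\log^2N$, as required. $\blacksquare$

### B.2 Lemmas for the Lower Bounds

Both lower bounds use one construction. Fix $2\le L\le M$, integers $q,\ell\ge1$, and numbers $\gamma\in(0,1]$ and $0<\omega\le1/(2L\ell)$.

- **Components.** Let $\nu_1$ be the following law on $\{0,\pm1\}^L$. With probability $\gamma$, draw a uniform sign vector whose coordinates have product one. Otherwise, return zero. Let $\nu_0$ be the product of the marginals of $\nu_1$.
- **Latent positions.** Fix $a\in\{0,\dots,q\}$. Each node $i$ draws independent vectors $Y_{i,1},\dots,Y_{i,q}$, the first $a$ from $\nu_1$ and the rest from $\nu_0$. For $m\le L$, let $X_i^m=(Y^m_{i,1},\dots,Y^m_{i,q})$ if this vector has at most $\ell$ nonzero entries, and $X_i^m=0$ otherwise.
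- **Kernels.** For $m\le L$, let $k^m(x,x')=(1+\omega\langle x,x'\rangle)/2$. Any further layer has a one-point latent space and $k^m=1$.
- **Edges.** For $u\in\mathbb R^L$ with $\|u\|_1\le1$, let $\mathsf E(u)$ give mass $2^{-L}(1+\langle u,\sigma\rangle)$ to each $\sigma\in\{\pm1\}^L$. This law is affine in $u$ and has mean $u$. Every product of two or more distinct coordinates has mean zero. Draw
$$(2A^m_{ij}-1)_{m\le L}\sim\mathsf E\big((\omega\langle X_i^m,X_j^m\rangle)_{m\le L}\big).$$

We write $\mathbb H_a$ both for this instance and for the law of its graphs.

**Lemma 12 (Hard instances).** *Suppose that $\omega\gamma\le(q+1)^{-\alpha}$. Then $\mathbb H_0$ and $\mathbb H_q$ belong to $\mathcal P_\alpha$, and $\mathbb H_0$ satisfies $H_0$. Under $\mathbb H_q$,*
$$\mathrm{GHSIC}\ge(\omega/2)^{L/2}\sqrt q\,\gamma\,\Pr\big(\mathrm{Bin}(q-1,\gamma)<\ell\big).$$

**Proof.** By sign symmetry, the coordinates of $X^m$ are centered and orthogonal. Their second moments are at most $\gamma$. So the integral operator has the eigenvalue $1/2$ and at most $q$ other nonzero eigenvalues, each at most $\omega\gamma/2$. This proves membership in $\mathcal P_\alpha$. Under $\mathbb H_0$, the positions $X^1,\dots,X^M$ are independent by construction.

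For the last claim, use
$$\prod_mk^m(x^m,x'^m)\succeq(\omega/2)^L\sum_{a=1}^q\ \prod_{m\le L}x_a^mx_a'^m.$$
The mean of $\prod_{m\le L}X_a^m$ is zero under $\mathbb P^\circ$, and it is $\gamma\Pr(\mathrm{Bin}(q-1,\gamma)<\ell)$ under $\mathbb P$. $\blacksquare$

We encode a graph by signs $G_{ij}\in\{\pm1\}$. Let $\mathrm{PC}_{\gamma_1}$ be the planted clique model in which each node joins the clique independently with probability $\gamma_1$. The next lemma is a variant of the amplification results of Hirahara and Shimizu (2023, 2024). We prove it in the form we need.

**Lemma 13 (Amplification of rare acceptance).** *Let $\delta\in(0,1/4)$ be rational, let $\gamma_1=n^{-1/2-2\delta}$, and let $\pi_n\ge n^{-O(1)}$ be computable in polynomial time. Suppose that, along a subsequence, a randomized polynomial-time algorithm accepts $\mathrm{PC}_{\gamma_1}$ with probability at least $\pi_n$ and accepts $G(n,1/2)$ with probability $o(\pi_n)$. Then Assumption 1 is false.*

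**Proof.** We may assume that the algorithm first relabels the nodes at random. Let $a_j$ be its acceptance probability on $\mathrm{PC}(n,j)$. Put
$$k=\lceil n^{1/2-\delta}\rceil,\qquad\bar k=n\gamma_1,\qquad\rho=\bar k/k\le n^{-\delta}.$$
Given a graph $G$, retain each node independently with probability $\rho$. Resample uniformly every entry whose endpoints are not both retained, and run the algorithm. Let $h(G)$ be the probability of acceptance.

*The null case.* Under $G(n,1/2)$ we have $\mathbb Eh=o(\pi_n)$. Thus $h\le\pi_n/8$ with probability tending to one.

*The planted mean.* Under $\mathrm{PC}(n,k)$, the mean of $h$ is $\bar a=\mathbb E\,a_{\mathrm{Bin}(k,\rho)}$. Consider the window $|j-\bar k|\le\sqrt{\bar k}\log n$. Both $\mathrm{Bin}(k,\rho)$ and $\mathrm{Bin}(n,\gamma_1)$ put mass at most $2e^{-\log^2n/3}$ outside it. Inside it, passing from $j$ to $j+1$ multiplies the ratio of their mass functions by
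$$\frac{(k-j)/(k-\bar k)}{(n-j)/(n-\bar k)}=1+O\Big(\frac{\sqrt{\bar k}\log n}{k}\Big).$$
Across the window, the ratio therefore varies by a factor $\exp(O(\rho\log^2n))=1+o(1)$. Both laws give the window mass $1-o(1)$, so the ratio is uniformly $1+o(1)$ there. Hence $\bar a\ge(1-o(1))\pi_n$.

*Planted concentration.* Condition on the clique $S$ and on its retained part $S'$. Put $a=a_{|S'|}$, and let $h_{S'}(G)$ be the conditional acceptance probability. Let $\xi$ be a uniform sign vector indexed by the pairs not inside $S'$, agreeing with $G$ on the pairs not inside $S$. Let $F(\xi)\in[0,1]$ be the algorithm's acceptance probability on the graph with a clique on $S'$ and other entries $\xi$. Then
$$\mathbb EF=a,\qquad h_{S'}=\mathbb E_T\,\mathbb E[F\mid\xi_T],$$
where $T$ is the set of retained pairs not inside $S'$. Each such pair has an endpoint outside $S$. So any given pair belongs to $T$ with probability at most $\rho$.

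Suppose that $a>0$. The law with density $F/a$ has relative entropy at most $\log(1/a)$ from the uniform law. Order the pairs, and let $\mathsf H$ denote entropy under this law. The relative entropy of its $T$-marginal is
$$\sum_{e\in T}\big(\log2-\mathsf H(\xi_e\mid\xi_{e'}:e'\in T,\ e'<e)\big)\le\sum_{e\in T}\big(\log2-\mathsf H(\xi_e\mid\xi_{e'}:e'<e)\big).$$
Its average over $T$ is thus at most $\rho\log(1/a)$, which is Shearer's inequality. Convexity of relative entropy and Pinsker's inequality give
$$\mathbb E|h_{S'}-a|\le a\sqrt{2\rho\log(1/a)}.$$
For $a=0$ both sides vanish. The right side is concave in $a\in[0,1]$. Averaging over $S'$ gives $\mathbb E|h-\bar a|\le\bar a\sqrt{2\rho\log(1/\bar a)}=o(\bar a)$. So $h\ge\pi_n/2$ with probability tending to one.

Finally, estimate $h(G)$ from $\lceil n/\pi_n\rceil$ independent runs and compare the estimate with $\pi_n/4$. This takes polynomial time, and both errors tend to zero along the subsequence. $\blacksquare$

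### B.3 Proofs

#### B.3.1 Proof of Lemma 1

Fix $m$ and condition on $\mathcal W$. Under $H_0$, all the vectors $Z_{i,b}$ are i.i.d. Given these vectors, the remaining entries used by $H^m$ are independent Bernoulli variables. Their parameters depend on the $Z_{i,b}$ by the same rule for $b=0$ and $b=1$. Exchanging the labels $b=0$ and $b=1$ in any unit therefore preserves the joint law. This exchange reverses the sign of the corresponding row or column of $H^m$.

Hence $(H^m_{ij})$ has the same law as $(\epsilon_i\epsilon_jH^m_{ij})$, where the $\epsilon_i$, $i\in I\cup J$, are independent uniform signs. Given $H^m$, the sum $\sum\epsilon_i\epsilon_jH^m_{ij}$ has mean zero and variance $\sum(H^m_{ij})^2$. By Chebyshev's inequality, (2) holds with probability at most $\eta/M$. A union bound over $m$ finishes the proof. $\blacksquare$

#### B.3.2 Proof of Theorem 2

We show that, on $\mathcal E$,
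$$\mathrm{GHSIC}^2\le CN^{-2\beta_L}(1+N\mu).\tag{8}$$
If the constant in the theorem is large enough, (8) forces $N\mu\ge C_1$. The theorem then follows from Lemma 9 and $\Pr(\mathcal E)\to1$.

For $M\le4$, (8) is Lemma 10 with $T=[M]\times\{1\}$ and $T'=\emptyset$.

Let $M\ge5$, so that $L=4$. Expand $\prod_mk^m=\prod_m(\tilde k_m+r_m)$. Since $r_m\preceq k^m$, Lemma 10 covers every term with at most four residual factors.

Any other term is at most $|r_ar_br_cr_d|\le(r_a^2r_b^2+r_c^2r_d^2)/2$ in absolute value, for distinct layers $a,b,c,d$. By (1), it suffices to bound $\mathbb P^\circ[r_a^2r_b^2]$ and $\mathbb P[r_a^2r_b^2]$ for $a\ne b$. Lemma 8(ii) gives
$$\mathbb P^\circ[r_a^2r_b^2]=\mathbb P[r_a^2]\,\mathbb P[r_b^2]\le C\tau^{4-2p}\le C/N.\tag{9}$$
Furthermore,
$$\mathbb P[r_a^2r_b^2]\overset{(a)}{\le}2\mathcal D(r_a^2r_b^2)+\frac CN\overset{(b)}{\le}2\mathcal D\big((k^a)^2(k^b)^2\big)+\frac CN\overset{(c)}{\le}CN^{-2\beta_4}(1+N\mu).$$
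Here (a) uses (1) and (9), (b) uses the monotonicity of $\mathcal D$, and (c) is Lemma 10 with $T=\{a,b\}\times\{1,2\}$. This proves (8). $\blacksquare$

#### B.3.3 Proof of Theorem 3

Suppose that a polynomial-time test has risk at most $1-c_0$ for infinitely many $n$, where $c_0>0$ is rational. We work along these $n$ and construct the algorithm required by Lemma 13.

**Parameters.** Let $x_*=\frac{L+1}{2((L+1)\alpha-1)}<1$ and $y_*=\alpha x_*$. Then
$$(L+1)(y_*-\tfrac12)=x_*,\qquad y_*-\tfrac{x_*}2=\beta_L.$$
Choose rational numbers $x$ slightly below $x_*$, $y$ slightly above $y_*$, and a small $\delta\in(0,1/4)$, so that
$$y>\alpha x,\qquad y-\tfrac x2<\beta,\qquad(L+1)(y-\tfrac12-2\delta)>x.\tag{10}$$
Use the construction of Section B.2 with
$$q=\lfloor n^x\rfloor,\qquad\gamma=n^{-y},\qquad\ell=\lceil\log_2n\rceil,\qquad\omega=1/(2L\ell).$$
Since $q\gamma\le1$, we have $\Pr(\mathrm{Bin}(q,\gamma)\ge\ell)\le1/\ell!$, which decays faster than any power of $n$. For large $n$, Lemma 12 and (10) show that $\mathbb H_0$ and $\mathbb H_q$ lie in $\mathcal P_\alpha$, and that $\mathrm{GHSIC}\ge n^{-\beta}$ under $\mathbb H_q$. Therefore
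$$\mathbb E_{\mathbb H_q}\psi_n-\mathbb E_{\mathbb H_0}\psi_n\ge c_0.\tag{11}$$

**Step 1: isolating one component.** For $b\in\{0,1\}$, define a law $\mathbb S_b$ on arrays $\sigma=(\sigma_{ij})_{i<j}$. Draw $Y_1,\dots,Y_n$ i.i.d. from $\nu_b$, and then draw $\sigma_{ij}\sim\mathsf E(Y_i\odot Y_j/L)$ independently.

Given an array $\sigma$, run the following procedure.

1. Choose $a\in[q]$ uniformly. For each node, sample the components $a'<a$ from $\nu_1$ and the components $a'>a$ from $\nu_0$.
2. If some node has at least $\ell$ nonzero sampled entries in some layer, output zero.
3. Put $B_{ij}=\sum_{a'\ne a}Y_{i,a'}\odot Y_{j,a'}$. Independently for each pair, keep $\sigma_{ij}$ with probability $L\omega$. Otherwise, replace it by a draw from $\mathsf E(\omega B_{ij}/(1-L\omega))$.
4. Append $M-L$ complete graphs and output the decision of $\psi_n$.

The law in item 3 is well defined, since $\omega\|B_{ij}\|_1\le1/2\le1-L\omega$. Let $f(\sigma)\in[0,1]$ be the probability that the output is one.

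Suppose that $\sigma\sim\mathbb S_b$. As $\mathsf E$ is affine, item 3 produces the conditional law $\mathsf E(\omega B_{ij}+\omega Y_i\odot Y_j)$. Apart from the event in item 2, the test thus receives a sample from $\mathbb H_{a-1+b}$. Averaging over $a$, telescoping and using (11), we obtain for large $n$
$$\mathbb E_{\mathbb S_1}f-\mathbb E_{\mathbb S_0}f\ge\frac{c_0}q-\frac{2nL}{\ell!}\ge\frac{c_0}{2q}=:\pi_n.\tag{12}$$

**Step 2: generating both laws from one planted clique.** Put $\gamma_1=n^{-1/2-2\delta}$ and $\theta=\gamma/\gamma_1$. By (10), $\theta\to0$. For large $n$ we have $L\gamma\le\gamma_1$, so there are laws $\tilde\nu_b$ with
$$\nu_b=\gamma_1\tilde\nu_b+(1-\gamma_1)\,\delta_{0},$$
where $\delta_0$ is the point mass at zero.

Given a graph $G$, define a random array $\mathsf T_b(G)$. Draw $\tilde Y_i$ i.i.d. from $\tilde\nu_b$, and then draw $\sigma_{ij}\sim\mathsf E(G_{ij}\,\tilde Y_i\odot\tilde Y_j/L)$ independently.

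Let $G\sim\mathrm{PC}_{\gamma_1}$, with clique indicators $z_i$. Given the indicators, the $G_{ij}$ are independent with means $z_iz_j$. Since $z_i\tilde Y_i\sim\nu_b$, we get $\mathsf T_b(G)\sim\mathbb S_b$. Define
$$g(G)=\mathbb E\big[f(\mathsf T_1(G))-f(\mathsf T_0(G))\,\big|\,G\big].$$
By (12), the mean of $g$ under $\mathrm{PC}_{\gamma_1}$ is at least $\pi_n$.

**Step 3: $g$ is small when there is no clique.** We claim that
$$\mathbb E_{G(n,1/2)}\,g^2\le\theta^{2(L+1)}.\tag{13}$$
Expand $f=\sum_F\hat f(F)\chi_F$ in the Fourier basis of the cube. Here $F$ ranges over sets of coloured pairs $(\{i,j\},m)$ with $m\in[L]$, and $\chi_F=\prod_{(\{i,j\},m)\in F}\sigma^m_{ij}$. By Parseval's identity, $\sum_F\hat f(F)^2\le1$.

If some pair has two colours in $F$, then $\mathbb E[\chi_F(\mathsf T_b(G))\mid G]=0$. Otherwise, $F$ is an edge colouring of a simple graph $\bar F$ with $e$ edges and $v$ non-isolated nodes. Let $d_m(i)$ be the degree of node $i$ in colour $m$. Then
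$$\mathbb E[\chi_F(\mathsf T_b(G))\mid G]=L^{-e}\,w_b(F)\prod_{\{i,j\}\in\bar F}G_{ij},\qquad w_b(F)=\prod_{i}\Big(\gamma_1^{-1}\,\mathbb E_{\nu_b}\prod_m(Y^m)^{d_m(i)}\Big),$$
where $i$ runs over the non-isolated nodes. The expectation at a node is as follows.

- Under $\nu_1$, it is $\gamma$ if all $L$ colour degrees have the same parity, and zero otherwise.
- Under $\nu_0$, it is $\gamma^{\#\{m:\,d_m(i)>0\}}$ if all colour degrees are even, and zero otherwise.

In particular, $0\le w_b(F)\le\theta^v$. If $w_1(F)\ne w_0(F)$, the two expectations differ at some node. At that node, either all $L$ colour degrees are odd, or at least two are positive and even. Its degree in $\bar F$ is then at least $\min(L,4)=L$. As $\bar F$ is simple, $v\ge L+1$. Thus $|w_1(F)-w_0(F)|\le\theta^{L+1}$ for every $F$.

Each $\bar F$ has $L^e$ colourings. Orthogonality and Jensen's inequality give
$$\mathbb E_{G(n,1/2)}\,g^2=\sum_{\bar F}\Big(L^{-e}\sum_{F\text{ colouring }\bar F}\hat f(F)\big(w_1(F)-w_0(F)\big)\Big)^2\le\theta^{2(L+1)}\sum_F\hat f(F)^2,$$
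which proves (13).

**Step 4: amplification.** Using $n^4$ independent runs of the procedures above, form an unbiased estimate $\hat g\in[-1,1]$ of $g(G)$ with $\mathbb E|\hat g-g|\le n^{-2}$. Accept with probability $|\hat g|$.

Under $\mathrm{PC}_{\gamma_1}$, the acceptance probability is at least $\pi_n$. Under $G(n,1/2)$, it is at most $\theta^{L+1}+n^{-2}$, which is $o(\pi_n)$ by (10). All exponents are rational, so each random draw can be implemented in polynomial time with error $2^{-n}$. These errors are negligible once $\pi_n$ is halved. Lemma 13 now contradicts Assumption 1. $\blacksquare$

#### B.3.4 Proof of Theorem 4

**Part (i).** Use the construction of Section B.2 with
$$L=2,\qquad\gamma=1,\qquad\ell=q=\big\lceil C_2\,n^{3/(6\alpha-2)}\big\rceil,\qquad\omega=(q+1)^{-\alpha}/4,$$
where $C_2$ is a large constant. No truncation occurs, and $n\omega^2\to0$. By Lemma 12, $\mathrm{GHSIC}\ge\omega\sqrt q/2\ge cn^{-\beta_2}$ under $\mathbb H_q$. It suffices to show that the total variation distance satisfies $\mathrm{TV}(\mathbb H_0,\mathbb H_q)\le\eta$.

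To compare $\mathbb H_{a-1}$ with $\mathbb H_a$, condition on all components except the $a$-th. Let $\mathbb B$ be the conditional law of the graphs with that component deleted. Under $\mathbb B$ the pairs are independent, and each of the four outcomes at a pair has probability $p_{ij}(\sigma)\ge1/8$. Let $\mathbb B_b$ be the conditional law with the $a$-th component drawn from $\nu_b$. For two independent copies $Y,Y'$ of this component,
$$1+\chi^2(\mathbb B_b\,\|\,\mathbb B)=\mathbb E\prod_{i<j}\Big(1+\sum_{m,l=1}^2c_{ij}^{ml}\,Y_i^mY_j^m\,Y_i'^lY_j'^l\Big),\qquad c_{ij}^{ml}=\frac{\omega^2}{16}\sum_\sigma\frac{\sigma^m\sigma^l}{p_{ij}(\sigma)}.$$
We have $|c^{ml}_{ij}|\le2\omega^2$.

Expand the product over sets of pairs. For $L=2$, both $\nu_0$ and $\nu_1$ are invariant under $Y\mapsto-Y$. So only graphs with all degrees even contribute, and one with $e$ edges contributes at most $(8\omega^2)^e$. Every such graph is an edge-disjoint union of cycles. Hence, for large $n$,
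$$1+\chi^2(\mathbb B_b\,\|\,\mathbb B)\le\prod_{\text{cycles }O}\big(1+(8\omega^2)^{|O|}\big)\le\exp\Big(\sum_{j\ge3}(8n\omega^2)^j\Big)\le1+C(n\omega^2)^3.$$
It follows that $\mathrm{TV}(\mathbb B_0,\mathbb B_1)\le C(n\omega^2)^{3/2}$, with an absolute constant. Removing the conditioning and summing over $a$ gives
$$\mathrm{TV}(\mathbb H_0,\mathbb H_q)\le Cn^{3/2}q^{1-3\alpha}\le C\,C_2^{1-3\alpha}.$$
This is at most $\eta$ when $C_2$ is large.

**Part (ii).** For $M=2$, apply Lemma 1 and Theorem 2 at level $\eta/2$. Let $M\ge3$. For layers $a\ne b$, define
$$V_{ab}=\frac1{N^2}\sum_{i,j}\min(|R^a_{ij}|,|R^b_{ij}|)^4,\qquad v_{ab}=\mathbb E[V_{ab}\mid\mathcal W]=\mathbb P\big[\min(|r_a|,|r_b|)^4\big].$$
Define $\hat V_{ab}$ in the same way from the estimators of Lemma 11. On the event of that lemma, Minkowski's inequality gives
$$|\hat V_{ab}^{1/4}-V_{ab}^{1/4}|\le2v^{1/4}.\tag{14}$$
Our test rejects if the anchored test at level $\eta/4$ rejects, or if $\hat V_{ab}>81v$ for some $a\ne b$.

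*Type I error.* On $\mathcal E$, inequality (9) and $p\le1$ give
$$\mathbb P^\circ\big[\min(|r_a|,|r_b|)^4\big]\le\mathbb P^\circ[r_a^2r_b^2]\le C\tau^{4-2p}=o(v).\tag{15}$$
Under $H_0$, Markov's inequality then shows that all $V_{ab}\le v$ with probability tending to one. By (14) and Lemma 1, the type I error is at most $\eta/4+\eta/8+o(1)$.

*Type II error.* Condition on $\mathcal W$ and assume that $\mathcal E$ holds. There are two cases.

First suppose that $v_{ab}>1250v$ for some $a\ne b$. The summands of $V_{ab}$ lie in $[0,1]$. By Lemma 8(ii), their conditional means given either endpoint are at most $18\tau$. Thus
$$\operatorname{Var}(V_{ab}\mid\mathcal W)\le\frac{36\tau v_{ab}}N+\frac{v_{ab}}{N^2}\le37\tau^3v_{ab}=o(v_{ab}^2).$$
So $V_{ab}>625v$ with probability tending to one. Together with (14), this gives $\hat V_{ab}>81v$, and the test rejects.

Now suppose that all $v_{ab}\le1250v$. Expand $\prod_m(\tilde k_m+r_m)$. Lemma 10 with $L=2$ covers the terms with at most two residual factors. Any other term is at most $|r_ar_br_c|$ in absolute value, for distinct layers $a,b,c$. A product of three nonnegative numbers is at most their maximum times the square of their median. Hence, for $\mathbb Q\in\{\mathbb P,\mathbb P^\circ\}$,
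$$\mathbb Q\big[|r_ar_br_c|\big]\overset{(a)}{\le}\Big(\sum_m\mathbb Q[r_m^2]\Big)^{1/2}\Big(\sum_{m\ne l}\mathbb Q\big[\min(|r_m|,|r_l|)^4\big]\Big)^{1/2}\overset{(b)}{\le}C\tau^{5/2-p}\log N.$$
Here (a) is the Cauchy-Schwarz inequality, and (b) uses Lemma 8(ii), (15) and the bound on the $v_{ab}$. By (1),
$$\mathrm{GHSIC}^2\le CN^{-2\beta_2}(1+N\mu)+C\tau^{5/2-p}\log N.$$
We have $N^{-2\beta_2}=\tau^{3(2-p)/(3-p)}$, and
$$\frac52-p-\frac{3(2-p)}{3-p}=\frac{(1-p)(3-2p)}{2(3-p)}.$$
This is zero for $\alpha=1$ and positive for $\alpha>1$. Therefore $\tau^{5/2-p}\log N\le C\,l_n^2N^{-2\beta_2}$. If the constant in the separation is large enough, then $N\mu\ge C_1$, and Lemma 9 applies.

In total, the type II error is at most $\eta/8+\eta/8+o(1)$. All $o(1)$ terms are uniform over $\mathcal P_\alpha$, so the risk is at most $\eta$ for large $n$. $\blacksquare$
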